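# The Oracle Complexity of Continual Finite-Sum Minimax Optimization with Analytic Losses in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies continual finite-sum minimax optimization, in which $n$ strongly-convex-strongly-concave losses on $\mathbb R^d$ arrive one at a time and every prefix average must be solved to accuracy $\epsilon$. For merely smooth losses, the cost cannot be both nearly linear in $n$ and logarithmic in $1/\epsilon$. We determine the cost for analytic losses, which include polynomial and logistic losses. For every $d\ge2$ and every $\epsilon\le c/n$, the randomized incremental first-order complexity is $n\min\{n,R\}$ up to polylogarithmic factors, where

$$R=\min_{q\ge1}\Bigg(\frac1{\sqrt{n\epsilon}}\prod_{k=0}^{q-1}\binom{d+k}{k}\Bigg)^{1/q}.$$

The hidden factors do not depend on $d$. In fixed dimension, polylogarithmically many gradients per stage suffice on average. For $\epsilon=n^{-\beta}$ with $\beta>1$, all $n$ problems can be solved with $n^{1+o(1)}$ gradients if and only if $d=n^{o(1)}$. No algorithm achieves $n\cdot\mathrm{poly}(d,\log(n/\epsilon))$. The lower bound rests on a construction of short curves on which polynomial interpolation is nearly as well conditioned as their length allows.

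## 1 Introduction

Continual finite-sum minimax optimization [1] asks for an approximate saddle point of

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g_i(x,y):=\frac1i\sum_{j=1}^i f_j(x,y)\tag{1}$$

at every stage $i=1,\dots,n$. It models a robust or fairness-aware predictor that must remain fitted to a growing data set.

Fix the regularity constants of the strongly-convex-strongly-concave components. Solving each stage separately takes $O(n^2\log(1/\epsilon))$ calls to an incremental first-order oracle (IFO). The methods CSVRG and CSVRE of [1] take $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ calls. Using results of Mavrothalassitis et al. [2], the authors of [1] argue that linear dependence on $n$ is incompatible with logarithmic dependence on $1/\epsilon$. They leave the exact trade-off open.

That argument places no bound on the dimension or on higher derivatives. The applications in [1], however, have polynomial or logistic losses in a moderate number of variables. We therefore ask how expensive it is to keep such a model up to date.

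We answer this question for all dimensions at once (Theorem 6.5 and Table 1). Put

$$\tau=\sqrt{n\epsilon},\qquad \lambda=\log(1/\tau).$$

We work in the range where $\tau$ is below a constant. This range starts at the statistical accuracy $\epsilon\asymp1/n$. It includes $\epsilon\asymp 1/n^2$, the accuracy needed to see the effect of a single sample.

**Table 1.** IFO complexity with fixed regularity constants. The last four rows are both upper and lower bounds, up to factors $\lambda^{O(1)}$ independent of $d$.

| Losses | Dimension | IFO complexity | Reference |
|---|---|---|---|
| smooth | any | $\tilde O(n^2)$ | [3, 4] at each stage |
| smooth | any | $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ | [1] |
| analytic | every $d\ge2$ | $n\min\{n,R\}$ | Theorem 6.5 |
| analytic | fixed $d$ | $n\min\{n,\Theta_d(\lambda^d)\}$ | Corollary 6.6 |
| analytic | $\log\lambda\ll\log d\ll\lambda$ | $n\min\{n,e^{(1+o(1))\sqrt{2\lambda\log d}}\}$ | Corollary 6.6 |
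| smooth or analytic | $d\ge1/\tau$ | $\min\{n^2,\sqrt{n/\epsilon}\}$ | Theorems 5.3 and 6.5 |

The algorithm uses only gradients. It carries a Taylor model of each component along the solution path and refreshes each derivative order at its own rate. The order of the model grows with the required accuracy.

Our main contribution is the lower bound, which shows that this scheme is nearly optimal for every $d$. It holds for all randomized algorithms, even when the whole sequence is available in advance. Late components steer the saddle point along a short curve, and early components hide independent values at many points of that curve. The difficulty is to fit enough independent values onto a short curve. For large $d$ we use a random tree of coordinate directions. For small $d$ we build the curve over a ring of formal power series and transfer it to the reals through an integer determinant.

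**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Sections 4 and 5 give the algorithm and its guarantee. Section 6 gives the matching lower bound, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Continual/Incremental Learning

Mavrothalassitis et al. [2] introduced the minimization version of (1). They proved that no method in a linear-span class has complexity $O(n^{2-a}\log(1/\epsilon))$ with $a>0$, or $O(n\epsilon^{-a})$ with $a<1/4$. The paper [1] extended their algorithm to minimax problems. Our outer loop uses the drift bound and the SVRG inner solver found in these works. Giordano et al. [5] use higher-order expansions to approximate refitted models around one fixed weighting of the data.

### 2.2 Variance Reduction and Lazy Derivatives

Variance reduction for a single minimax problem was developed in [3, 4], and lower bounds appear in [6]. Our recursive estimator has the form of PAGE [7]. Hessian-based control variates appear in Gower et al. [8].

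Reusing a Hessian for about $d$ steps was analyzed by Doikov et al. [9], and higher-order finite-difference versions by Doikov and Grapiglia [10]. Closest to our refresh rule are Kabgani [11], who rebuilds two derivative tensors on different schedules, and Zhou et al. [12], who update a local model by lower-degree corrections. Both concern one objective and a fixed order of smoothness.

### 2.3 Lower Bounds and Interpolation

Gaussian priors against adaptive linear information are classical [13]. Estimating an average as a function of a parameter is the subject of parametric integration [14]. Studying interpolation by letting points coalesce is an idea we take from de Boor and Ron [15] and Évain [16]. We also use the maximal-volume principle [17]. To our knowledge, the estimates along short curves in Lemmas 6.3 and 6.4 are new.

## 3 Notations and Assumptions

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$ and $d=d_x+d_y$. Let

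$$h_j=(\nabla_xf_j,-\nabla_yf_j),\qquad H_i=\frac1i\sum_{j\le i}h_j.$$

The saddle point of (1) is $z_i^*$, and $\Pi$ is the projection onto $\mathcal Z$. Vectors carry the Euclidean norm and multilinear maps the operator norm. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 3.1.** The set $\mathcal Z$ is convex and compact, with nonempty interior. On $\mathcal Z$, each $f_j$ is $L$-smooth, $G$-Lipschitz and $\mu$-strongly-convex-strongly-concave, where $\mu>0$.

We put $\kappa=L/\mu$ and $\Gamma=G/\mu$.

**Assumption 3.2.** Each $f_j$ is infinitely differentiable, and $\|\mathrm D^kh_j\|\le L_k:=k!\,L\rho^{1-k}$ on $\mathcal Z$ for all $k\ge1$.

By Cauchy's estimates, such bounds hold when the $f_j$ have uniformly bounded holomorphic extensions to a complex neighborhood of fixed width. This covers polynomial and logistic losses with bounded data and bounded feasible sets.

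**Definition 3.3.** At stage $i$, an IFO call returns $f_j(z)$ and $\nabla f_j(z)$ for a chosen $j\le i$ and $z\in\mathcal Z$. An algorithm is $\epsilon$-accurate if its outputs satisfy $\mathbb E[\mu\|\hat z_i-z_i^*\|^2]\le\epsilon$ for every $i\le n$. Let $\mathsf C(n,d,\epsilon)$ be the least worst-case expected number of calls of an $\epsilon$-accurate randomized algorithm under Assumptions 3.1 and 3.2. The algorithm knows $\mathcal Z$ and all parameters.

**Definition 3.4.** Let $N_k=\binom{d+k}{k}$. For real $r\ge1$, put

$$q(r)=\#\{k\ge0:N_k<r\},\qquad W(r)=\prod_{k\ge0}\min\{1,N_k/r\}.$$

For $\tau<1$, let $R$ be the unique solution of $W(R)=\tau$.

Since $W(r)=\min_q r^{-q}\prod_{k<q}N_k$, this agrees with the formula in the abstract. The minimum there is attained at $q=q(R)$.

## 4 Methodology

Fix an order $q\ge1$, and put $\delta=\sqrt{\epsilon/\mu}$ and $\eta=\mu\delta/10$.

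### 4.1 The Algorithm

The method keeps an anchor $a\in\mathcal Z$ and an estimate $v$ of $H_i(a)$. The subroutine $\mathrm{SVRG}(a,v)$ starts at $z=a$ and returns the result of $\lceil256\kappa^2\rceil$ steps

$$z\leftarrow\Pi\big(z-\gamma(h_u(z)-h_u(a)+v)\big),\qquad\gamma=\frac{\mu}{64L^2}.$$

Each step uses a fresh uniform index $u\in[i]$. Activation and transport are defined in Section 4.2.

**Algorithm 1 (continual variance reduction with Taylor models).** For each epoch $m=1,2,4,\dots\le n$, choose any $a\in\mathcal Z$ and set

$$i_0=0,\qquad v=0,\qquad\Delta=\max\{1,\lfloor m\delta/(4\Gamma)\rfloor\}.$$

Then, for $i=m,\dots,\min\{2m-1,n\}$:

1. If $\Delta$ does not divide $i-m$, go to step 5. Otherwise call $i$ a *checkpoint*.
2. Activate components $i_0+1,\dots,i$. Set $v\leftarrow\big(i_0v+\sum_{j=i_0+1}^ih_j(a)\big)/i$ and $i_0\leftarrow i$.
3. Set $\sigma=2\Gamma$ if $i=m$, and $\sigma=6\Gamma\Delta/m$ otherwise.
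4. While $\sigma>\delta/2$, compute $a'=\mathrm{SVRG}(a,v)$, transport $v$ to $a'$, and set $a\leftarrow a'$ and $\sigma\leftarrow\sigma/2$.
5. Output $\hat z_i=a$.

### 4.2 Acceleration with Lazy Taylor Models

In epoch $m$, define

$$\ell=\Bigg(\frac{\eta\sqrt m}{2L_q\prod_{k<q}N_k}\Bigg)^{1/q},\qquad e_k=L_q\prod_{l=k}^{q-1}(\ell N_l)\quad(1\le k\le q),\qquad\nu=\frac{\min_ke_k}{q}.$$

Thus $2e_1\ell=\eta\sqrt m$.

Each active component has a polynomial model $P_j:\mathbb R^d\to\mathbb R^d$ of degree less than $q$. A *refresh of order $k$ at $z$* replaces the derivatives of $P_j$ at $z$ of orders $0,\dots,k$ by $\nu$-accurate estimates of those of $h_j$. It leaves the higher derivatives at $z$ unchanged. By Lemma B.1 it costs $N_k$ calls. Activating a component means giving it a refresh of order $q-1$ at the anchor.

During a transport, the anchor travels along the segment from $a$ to $a'$. Whenever its total travel in the epoch reaches a positive multiple of $\ell N_k$, for some $1\le k<q$, all active models receive a refresh of order $k$.

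Let $c_j$ be the integral of $\mathrm DP_j$ along the segment, using at each point the model then in force. It is a finite sum of differences of polynomial values, so it needs no further calls.

Put $\pi=\min\{1,2\sigma/\ell\}$ and $B=\lceil m\pi\rceil$. With probability $\pi$, set $v\leftarrow H_i(a')$. Otherwise draw fresh independent uniform indices $u_1,\dots,u_B\in[i]$ and set

$$v\leftarrow v+\frac1i\sum_{j\le i}c_j+\frac1B\sum_{t=1}^B\big(h_{u_t}(a')-h_{u_t}(a)-c_{u_t}\big).\tag{2}$$

## 5 Theoretical Analysis

The first lemma bounds the error of the control variates. The second shows that the inner solver tolerates an inexact anchor gradient.

**Lemma 5.1.** In every transport, $\|h_j(a')-h_j(a)-c_j\|\le2e_1\|a'-a\|$ for all active $j$.

**Lemma 5.2.** The point $a'=\mathrm{SVRG}(a,v)$ satisfies

$$\|a'-z_i^*\|_{L^2}\le\frac14\|a-z_i^*\|_{L^2}+\frac5{4\mu}\|v-H_i(a)\|_{L^2}.$$

Together they give the following guarantee, in which the hidden constant is absolute.

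**Theorem 5.3.** Under Assumptions 3.1 and 3.2, Algorithm 1 is $\epsilon$-accurate for every $q\ge1$. Its expected number of IFO calls is

$$O\Bigg(nN_{q-1}+\frac{nqG}{\mu}\bigg(\frac{L_q\prod_{k<q}N_k}{\sqrt{n\mu\epsilon}}\bigg)^{1/q}+n\kappa^2\log\Big(2+\frac{G}{n\sqrt{\mu\epsilon}}\Big)\Bigg).$$

For $q=1$, Assumption 3.1 alone suffices.

## 6 A Matching Lower Bound in Every Dimension

From now on, fix $\mu,L,G,\rho$ with $L\ge3\mu$. Constants may depend on these four numbers, and on nothing else unless indicated.

For a polynomial $\phi$ of degree at most $q+1$ on $\mathbb R^d$, let $\|\phi\|_{(q)}$ be the least operator norm of a $(q+1)$-linear form $A$ such that $\phi(z)=A[(1,z),\dots,(1,z)]$. This is a norm.

**Definition 6.1.** A *design* of size $r$, width $b\in[d-1]$, degree $q\ge1$ and amplitude $\omega$ consists of points $x_1,\dots,x_r\in\mathbb R^{d-b}$ and polynomials $p_1,\dots,p_r$ of degree at most $q$ with three properties.

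1. The polygonal path $0,x_1,\dots,x_r$ has length at most $1/2$.
2. $p_\alpha(x_\alpha)=\omega$, and $p_\alpha(x_\beta)=0$ for $\beta\ne\alpha$.
3. For a standard Gaussian $\Theta\in\mathbb R^{r\times b}$, we have $\mathbb E\|\phi_\Theta\|_{(q)}\le1$, where
$$\phi_\Theta(x,y)=b^{-1/2}\sum_\alpha p_\alpha(x)\langle\Theta_\alpha,y\rangle.$$

Scaling the polynomials down preserves a design. So does deleting points together with their polynomials, by Jensen's inequality.

**Proposition 6.2.** There is a constant $K\ge1$ such that, for $n\ge4$, any design with $\omega\ge K^q\tau$ gives

$$\mathsf C(n,d,\epsilon)\ge\frac{nb}{24(d+1)}\min\{r,\lfloor n/4\rfloor\}.$$

In the next two lemmas, $Q\ge16$ is an integer and $r=2^T\ge2$. We put

$$s=Q^2r,\qquad q=q(s),\qquad\omega=(8Q)^{-3q}W(s),\tag{3}$$

and we assume $q\le Q$.

**Lemma 6.3.** If $d\ge4Q^2$, there is a design of degree $q$, amplitude $\omega$, width $\lfloor d/(2Q)\rfloor$ and size at least $r/2$.

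**Lemma 6.4.** If $2\le d<4Q^2$ and $T\le Q$, there is a design of degree $q$, amplitude $\omega$, width $1$ and size at least $r/\log_2(4/\omega)$.

These designs match Theorem 5.3, which yields our main result.

**Theorem 6.5.** There are constants $c,C,\tau_0>0$ such that, for all $n\ge4$, all $d\ge2$ and all $\epsilon$ with $\tau=\sqrt{n\epsilon}\le\tau_0$,

$$c\,\frac{n\min\{n,R\}}{\log^8(1/\tau)}\ \le\ \mathsf C(n,d,\epsilon)\ \le\ C\,n\min\{n,R\}\log^2(1/\tau).$$

The lower bound still holds if every output may be delayed until the last stage. It also holds for any oracle that returns at most $d+1$ linear functionals of one component per call, such as a Hessian-vector product.

**Corollary 6.6.** As $\tau\to0$, the following hold.

- (a) For fixed $d$, we have $R=\Theta_d(\lambda^d)$.
- (b) Always $\log R\le\sqrt{2\lambda\log(d+1)}$. If $\log\lambda\ll\log d\ll\lambda$, then $\log R=(1+o(1))\sqrt{2\lambda\log d}$.
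- (c) If $d\ge1/\tau$ and $\epsilon\ge n^{-3}$, the complexity is $\Theta(\sqrt{n/\epsilon})$, with or without Assumption 3.2.
- (d) If $\epsilon=n^{-\beta}$ for a fixed $\beta>1$, then $\mathsf C=n^{1+o(1)}$ if and only if $d=n^{o(1)}$.
- (e) No algorithm has complexity $n\cdot\mathrm{poly}(d,\log(n/\epsilon))$.

At $\epsilon=n^{-3}$, part (c) gives $n^2=n\epsilon^{-1/3}$. As a by-product, the gap between the exponents $1/4$ and $1/3$ in [1] therefore closes at $1/3$.

## 7 Conclusion

For analytic losses, the average cost of a stage is $\min\{n,R\}$ up to polylogarithmic factors, in every dimension. In particular, the trade-off between $n$ and $\epsilon$ discussed in [1] becomes subpolynomial exactly when the dimension does.

The result concerns oracle calls in exact arithmetic. Algorithm 1 uses finite differences and stores $O(dN_{q-1})$ numbers per component, and we have not tested it numerically. The exact logarithmic factors and the optimal dependence on $\mu,L,G,\rho$ are not determined here.

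# Appendix

Appendix A collects standard facts, and Appendix B analyzes the algorithm. Appendix C reduces the lower bound to designs, which Appendix D constructs. Appendix E completes the proofs.

## A Established Results

**Lemma A.1.** Under Assumption 3.1, each $h_j$ is $\mu$-strongly monotone, $L$-Lipschitz and bounded by $G$. Hence $\operatorname{diam}\mathcal Z\le2\Gamma$. The solution of a Lipschitz, strongly monotone variational inequality with operator $H$ is the unique fixed point of $z\mapsto\Pi(z-\gamma H(z))$, for any $\gamma>0$. If two such operators with modulus $\mu$ differ by at most $e$ on $\mathcal Z$, their solutions differ by at most $e/\mu$.

The last claim follows by adding the two variational inequalities. Since $\|H_{i'}-H_i\|\le2G(i'-i)/i'$ for $i'\ge i$, it gives

$$\|z_{i'}^*-z_i^*\|\le2\Gamma(i'-i)/i'.\tag{4}$$

**Lemma A.2.** Let $A$ be a tensor of order $k$ on $\mathbb R^M$ in which some entries are independent standard Gaussians and the others are zero. Then $\mathbb E\|A\|\le k\sqrt M$.

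*Proof.* By Jensen's inequality we may assume that no entry is zero. For unit vectors, $\|\otimes_lu_l-\otimes_lu_l'\|^2\le\sum_l\|u_l-u_l'\|^2$. Apply the Sudakov–Fernique inequality to compare with $\sum_l\langle g_l,u_l\rangle$, where the $g_l$ are independent standard Gaussian vectors. ∎

**Lemma A.3.** If a polynomial $P$ of total degree at most $k$ satisfies $|P|\le S$ on $[-1,1]^M$, then all its coefficients are at most $5^kS$ in absolute value.

*Proof.* Let $u+\mathrm iu'$ have coordinates of modulus $1/2$, with $u,u'$ real. Then $|P(u+tu')|\le S$ for $t\in[-1,1]$. Bernstein's growth inequality gives $|P(u+\mathrm iu')|\le(1+\sqrt2)^kS$. Cauchy's estimate on this torus costs a further factor $2^k$. ∎

## B Convergence Analysis of Algorithm 1

### B.1 Supporting Lemma

**Lemma B.1.** For every $z\in\mathcal Z$ and $\nu>0$, a refresh of order $k$ can be performed with $N_k$ calls inside $\mathcal Z$.

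*Proof.* Fix points $w_1,\dots,w_{N_k}\in\mathcal Z$ that are unisolvent for polynomials of degree at most $k$. Interpolate $h_j$ at the points $z+t(w_l-z)$, where $0<t\le1$. At these points, $h_j$ differs from its Taylor polynomial of degree $k$ by at most $L_{k+1}(2\Gamma t)^{k+1}$.

After rescaling by $t$, the error in the derivative of order $k'\le k$ at $z$ is at most $C't^{k+1-k'}$. The constant $C'$ depends only on the points $w_l$, on $\mathcal Z$ and on the known parameters. Take $t\le\nu/C'$. ∎

### B.2 Proof of Lemma 5.1

For $q=1$ we have $c_j=0$, and the claim follows from Lipschitz continuity.

For $q\ge2$, let $\varepsilon_k$ be the norm of $\mathrm D^k(h_j-P_j)$ at the moving anchor. Since $\deg P_j<q$, we have $\varepsilon_q\le e_q$.

Let $1\le k<q$. A refresh of order at least $k$ makes $\varepsilon_k\le\nu$, and a refresh of lower order leaves $\varepsilon_k$ unchanged. Between refreshes, $\varepsilon_k$ grows by at most $\sup\varepsilon_{k+1}$ per unit of travel. The anchor travels at most $\ell N_k$ between refreshes of order at least $k$. Hence

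$$\sup\varepsilon_k\le\nu+\ell N_k\sup\varepsilon_{k+1},\qquad\text{so}\qquad\frac{\sup\varepsilon_k}{e_k}\le\frac1q+\frac{\sup\varepsilon_{k+1}}{e_{k+1}}.$$

It follows that $\varepsilon_1\le2e_1$ throughout. Integrate along the segment. ∎

### B.3 Proof of Lemma 5.2

Condition on $a$ and $v$. Let $\tilde z$ solve the variational inequality for $\tilde H=H_i+v-H_i(a)$. By Lemma A.1, $\|\tilde z-z_i^*\|\le\|v-H_i(a)\|/\mu$.

The vector $X=h_u(z)-h_u(a)+v-\tilde H(\tilde z)$ has mean $H_i(z)-H_i(\tilde z)$ and variance at most $L^2\|z-a\|^2$. Therefore

$$\mathbb E\|X\|^2\le3L^2\|z-\tilde z\|^2+2L^2\|a-\tilde z\|^2.$$

By nonexpansiveness of $\Pi$ and strong monotonicity, the next iterate $z^+$ satisfies

$$\mathbb E\|z^+-\tilde z\|^2\le\mathbb E\|z-\tilde z-\gamma X\|^2\le(1-\gamma\mu)\|z-\tilde z\|^2+\frac{\gamma\mu}{32}\|a-\tilde z\|^2.$$

Iterating gives

$$\mathbb E\|a'-\tilde z\|^2\le\Big(e^{-4}+\frac1{32}\Big)\|a-\tilde z\|^2\le\frac1{16}\|a-\tilde z\|^2.$$

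Remove the conditioning and apply the triangle inequality in $L^2$. ∎

### B.4 Proof of Theorem 5.3

**Accuracy.** The checkpoints and the values of $\sigma$ are deterministic. We show that at every test of the loop in step 4,

$$\|a-z_i^*\|_{L^2}\le\sigma,\qquad\|v-H_i(a)\|_{L^2}\le\eta.\tag{5}$$

At the first checkpoint of an epoch, $v$ is exact and $\sigma\ge\operatorname{diam}\mathcal Z$.

At a later checkpoint, step 2 multiplies the error of $v$ by $i_0/i\le1$. Also $\Delta\ge m\delta/(8\Gamma)$. By (4), the distance from $a$ to the new saddle point is at most $\delta/2+2\Gamma\Delta/m\le\sigma$ in $L^2$.

Now suppose that (5) holds with $\sigma>\delta/2$. Lemma 5.2 gives

$$\|a'-z_i^*\|_{L^2}\le\sigma/4+\delta/8\le\sigma/2,$$

so $\|a'-a\|_{L^2}\le2\sigma$. If $\pi=1$, the new $v$ is exact. Otherwise $2\sigma=\pi\ell$. The error added by (2) has conditional mean zero. By Lemma 5.1, its second moment is at most

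$$\frac{(2e_1)^2(\pi\ell)^2}{B}\le\pi\eta^2.$$

The new mean squared error is thus at most $(1-\pi)(1+\pi)\eta^2\le\eta^2$. This proves (5).

After the loop, the $L^2$ error of $a$ is at most $\delta/2$. Before the next checkpoint, the saddle point moves by at most $2\Gamma(\Delta-1)/m\le\delta/2$. Every output therefore has mean squared error at most $\delta^2=\epsilon/\mu$.

**Cost.** In epoch $m$, the values of $\sigma$ set in step 3 sum to at most $8\Gamma$. Hence the values $2\sigma$ over all rounds of step 4 sum to at most $32\Gamma$. This also bounds the expected travel of the anchor. The expected costs in the epoch are as follows.

- Activation takes $O(mN_{q-1})$ calls.
- Each refresh order takes at most $1/\ell$ calls per component and unit of travel, for a total of $O(mq\Gamma/\ell)$.
- Updating $v$ takes $O(m\pi+1)$ calls per round. This is $O(m\Gamma/\ell)$ in total, plus $O(1)$ per round.
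- SVRG takes $O(\kappa^2)$ calls per round.

The initial ratio $2\sigma/\delta$ is $4\Gamma/\delta$ at the first checkpoint and at most $3+12\Gamma/(m\delta)$ at the others. So the epoch has $O(m\log(2+\Gamma/(m\delta)))$ rounds. Substitute the value of $\ell$ and sum over $m=1,2,4,\dots\le n$. ∎

## C From Designs to Lower Bounds

### C.1 Proof of Proposition 6.2

Rescaling the variables and the function values, we may assume $\mu=1$, $G=8$ and $L\ge3$. This changes $\rho$ and $\tau$ by constant factors. Deleting points, we may assume $r\le n/4$. Put

$$m=\lfloor n/2\rfloor,\qquad\bar\rho=\max\{1,\rho\},\qquad a_0=(6\bar\rho)^{-q}/200.$$

Choose $K$ so that $\omega\ge K^q\tau$ implies $a_0\omega\ge200\tau$. In this proof, matrices in $\mathbb R^{r\times b}$ carry the Frobenius norm.

**The instance.** Let $\mathcal X$ and $\mathcal Y$ be the unit balls of $\mathbb R^{d-b}$ and $\mathbb R^b$. Draw $\Theta_1,\dots,\Theta_m\in\mathbb R^{r\times b}$ independently from the standard Gaussian law conditioned on $\|\phi_\Theta\|_{(q)}\le2$. This law is symmetric. By Markov's inequality, its density is at most twice the Gaussian density. Define

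$$f_j(x,y)=\|x\|^2-\|y\|^2+\begin{cases}a_0\phi_{\Theta_j}(x,y),&j\le m,\\-2\langle t_j,x\rangle,&j>m.\end{cases}$$

To choose the $t_j$, subdivide the path of the design into steps of length at most $2/n$. This takes at most $n/4+r\le n-m$ steps. Call the successive positions $\bar t_m=0,\bar t_{m+1},\dots,\bar t_n$, repeating the last one if necessary. Put $t_j=j\bar t_j-(j-1)\bar t_{j-1}$, so that $\|t_j\|\le5/2$.

On $\mathcal Z$ we have $\|(1,z)\|\le2$. Differentiating the multilinear form gives, for $0\le k\le q$,

$$\|\mathrm D^{k+1}(a_0\phi_{\Theta_j})\|\le2a_0\frac{(q+1)!}{(q-k)!}2^{q-k}\le2a_0\,k!\,6^q=\frac{k!\,\bar\rho^{-q}}{100}.$$

Higher derivatives vanish. Thus every realization satisfies Assumptions 3.1 and 3.2.

**An accurate algorithm estimates $S=\sum_{j\le m}\Theta_j$.** For each $\alpha$, take a stage $i\ge m$ with $\bar t_i=x_\alpha$, and put $z^0=(x_\alpha,0)$. Then

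$$H_i(z)=2(z-z^0)+F(z),\qquad F(z^0)=\Big(0,-\frac{a_0\omega}{i\sqrt b}S_\alpha\Big),$$

where $S_\alpha$ is row $\alpha$ of $S$. Both the norm and the Lipschitz constant of $F$ are at most $1/100$.

The point $z^0-F(z_i^*)/2$ lies in $\mathcal Z$, so the fixed-point equation gives $z_i^*=z^0-F(z_i^*)/2$. Hence $\|z_i^*-z^0\|\le\|F(z^0)\|$, and $\|F(z_i^*)-F(z^0)\|\le\|F(z^0)\|/100$. The estimate $\hat S_\alpha=2i\sqrt b\,\hat y_i/(a_0\omega)$ therefore satisfies

$$\|\hat S_\alpha-S_\alpha\|\le\frac{2n\sqrt b}{a_0\omega}\|\hat z_i-z_i^*\|+\frac{\|S_\alpha\|}{100}.$$

We have $\mathbb E\|S\|^2\le2mrb$ and $n\le3m$. So an $\epsilon$-accurate algorithm achieves

$$\mathbb E\|\hat S-S\|^2\le rb\Big(\frac{8n\tau^2}{(a_0\omega)^2}+\frac{4m}{10^4}\Big)\le\frac{mrb}{1000}.\tag{6}$$

**Few calls cannot achieve (6).** Suppose the expected number of calls is at most $mrb/(8(d+1))$. Call $j\le m$ *light* if $f_j$ is queried at most $rb/(2(d+1))$ times. In expectation, at most $m/4$ indices are not light.

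Include the random seed in the transcript, and let $\hat\Theta_j$ be the posterior mean of $\Theta_j$. Each answer depends on one component only. By induction over the calls, the $\Theta_j$ remain independent given the transcript. Thus

$$\mathbb E\|\hat S-S\|^2\ge\sum_{j\le m}\mathbb E\|\Theta_j-\hat\Theta_j\|^2.\tag{7}$$

Let $\mathcal E_j$ be the event that $j$ is light and $\|\Theta_j-\hat\Theta_j\|^2\le rb/400$. To bound its probability, first draw $\Theta_j$ from the unconditioned Gaussian law. Keep the algorithm and $\hat\Theta_j$ as the same functions of the transcript, extended arbitrarily to new transcripts.

Each call to $f_j$ reveals at most $d+1$ linear functionals of $\Theta_j$. Given the transcript, the projection of $\Theta_j$ onto the common kernel of the revealed functionals is standard Gaussian. If $j$ is light, that kernel has dimension $k\ge rb/2$.

For a standard Gaussian $g\in\mathbb R^k$ and any fixed $u$, we have $\mathbb Ee^{-100\|g-u\|^2}\le201^{-k/2}$. Hence

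$$\Pr\big(\|g-u\|^2\le k/200\big)\le(e/201)^{k/2}\le1/8.$$

So $\mathcal E_j$ has probability at most $1/8$ under the Gaussian law, and at most $1/4$ under our prior.

In expectation, at least $m/2$ indices therefore have $\|\Theta_j-\hat\Theta_j\|^2>rb/400$. The right side of (7) is at least $mrb/800$, which contradicts (6). Since $m\ge n/3$, the proposition follows. ∎

## D Construction of the Designs

We use the notation (3). Note that $N_q\ge s$ and $W(s)=\prod_{k<q}(N_k/s)$.

### D.1 Proof of Lemma 6.3

Let $b=\lfloor d/(2Q)\rfloor$ and $d_x=d-b$. Since $d\ge4Q^2$, we have $d_x\ge2Q^2$ and $(d+1)/b\le8Q$. Moreover,

$$N_k\le(d+Q)^k/k!\le4d_x^k/k!\qquad(k\le Q).\tag{8}$$

For $k<q$, let $B_k$ be the largest power of two not exceeding $\max\{1,N_k/Q^2\}$. Let $B_q=r$. Then $1=B_0\le\dots\le B_q$, and $B_k-1\le N_k/Q^2$ for all $k\le q$.

For each $k\le q$, cut $[r]$ into consecutive blocks of length $B_k$. These partitions are nested. For $k<q$, give every block an independent uniform label in $[d_x]$. Each $\alpha\in[r]$ then has labels $i_0(\alpha),\dots,i_{q-1}(\alpha)$.

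Call $\alpha$ *good* if its labels are distinct and no other index has the same set of labels. A repeated label has probability at most $q^2/(2d_x)\le1/4$.

Suppose the labels of $\alpha$ are distinct. For $\beta\ne\alpha$, let $k\ge1$ be the first level at which $\alpha$ and $\beta$ share a block. Their label sets agree only if the first $k$ labels of $\beta$ permute those of $\alpha$. By (8), this has probability $k!/d_x^k\le4/N_k$. There are at most $N_k/Q^2$ such indices $\beta$ for each $k$. So the probability of any agreement is at most $4q/Q^2\le1/4$.

Fix a labeling with at least $r/2$ good indices. With $\mathbf e_i$ the coordinate vectors, put

$$x_\alpha=\sum_{k<q}\frac{B_k}{4Qr}\,\mathbf e_{i_k(\alpha)}.$$

Along the path $0,x_1,\dots,x_r$, the $k$-th term changes at most $r/B_k$ times. It therefore contributes at most $1/(2Q)$ to the length, and the total length is at most $1/2$.

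Keep only the good indices. Let $p_\alpha$ be the product of the $q$ coordinates that label $\alpha$. Then $p_\alpha(x_\beta)=0$ for $\beta\ne\alpha$. Since $B_k\ge N_k/(2Q^2)$ for $k<q$, the common diagonal value is

$$p_\alpha(x_\alpha)=\prod_{k<q}\frac{B_k}{4Qr}\ge(8Q)^{-q}W(s).$$

The entries of $\Theta$ occupy distinct positions of a tensor representing $\sqrt b\,\phi_\Theta$. Lemma A.2 gives

$$\mathbb E\|\phi_\Theta\|_{(q)}\le(q+1)\sqrt{8Q}\le(8Q)^q.$$

Dividing the polynomials by $(8Q)^q$ yields a design of amplitude at least $\omega$. ∎

### D.2 Supporting Lemmas for Small Dimension

Now let $b=1$ and $d_x=d-1$. Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$ in $d_x$ variables, and put $M_k=\dim\mathcal P_k$. For $k\le Q$,

$$M_k=\frac d{d+k}N_k\ge\frac{N_k}Q.\tag{9}$$

Let $J_\xi^k$ map a polynomial to its $M_k$ Taylor coefficients of order at most $k$ at $\xi$. The first lemma says that, at a suitable point, passing to these coefficients does not increase the proportion of missing dimensions.

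**Lemma D.1.** Let $U\subset\mathcal P_m$ have codimension $c$, and let $k\le m$. For some $\xi\in\mathbb C^{d_x}$, the space $J_\xi^k(U)$ has codimension at most $cM_k/M_m$ in $\mathbb C^{M_k}$.

*Proof.* Identify $\mathcal P_m$ with the homogeneous forms of degree $m$ in $d_x+1$ variables. This is an irreducible representation of the unitary group, and we give it an invariant inner product.

For a projective point $\xi$, let $V_\xi$ be the orthogonal complement of the forms that vanish to order greater than $k$ at $\xi$. It has dimension $M_k$. For affine $\xi$, the codimension in question is

$$\dim(U^\perp\cap V_\xi)\le\operatorname{tr}(P_{U^\perp}P_{V_\xi}),$$

where $P$ denotes orthogonal projection.

The average of $P_{V_\xi}$ over projective space commutes with the group. By Schur's lemma it equals $(M_k/M_m)I$. The trace therefore averages to $cM_k/M_m$. The points at infinity have measure zero, so some affine point attains at most this value. ∎

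Let $\mathcal O=\mathbb C[[\zeta]]$ be the ring of formal power series, and let $\operatorname{ord}$ denote the order of vanishing in $\zeta$. A *module* will mean an $\mathcal O$-submodule $\mathcal M$ of the polynomial ring $\mathcal O[w_1,\dots,w_{d_x}]$. A bar denotes setting $\zeta=0$. Define the deficiency

$$\operatorname{def}_m(\mathcal M)=M_m-\dim(\overline{\mathcal M}\cap\mathcal P_m).$$

**Lemma D.2.** Passing to the kernel of an $\mathcal O$-linear map $\psi:\mathcal M\to\mathcal O$ increases $\operatorname{def}_m$ by at most one.

*Proof.* If $\psi\ne0$, choose $p_0\in\mathcal M$ that minimizes $\operatorname{ord}\psi(p_0)$. For each $p\in\mathcal M$, the ratio $\psi(p)/\psi(p_0)$ lies in $\mathcal O$, and $p-(\psi(p)/\psi(p_0))p_0\in\ker\psi$. Hence $\overline{\mathcal M}=\overline{\ker\psi}+\mathbb C\bar p_0$. ∎

The next lemma zooms in by a factor $\zeta$ and pays a factor $\zeta^k$ in amplitude.

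**Lemma D.3.** For every module $\mathcal M$ and every $k\le m$, there is $\xi\in\mathbb C^{d_x}$ such that the module

$$\mathcal M^\xi=\{g\in\mathcal O[w]:\ \zeta^kg(w)=p(\xi+\zeta w)\text{ for some }p\in\mathcal M\}$$

satisfies $\operatorname{def}_k(\mathcal M^\xi)/M_k\le\operatorname{def}_m(\mathcal M)/M_m$.

*Proof.* Apply Lemma D.1 to $U=\overline{\mathcal M}\cap\mathcal P_m$. Let $\xi$ be the resulting point and $c'$ the resulting codimension. Then $J_\xi^k(\mathcal M)\subset\mathcal O^{M_k}$ contains $M_k-c'$ vectors that are linearly independent at $\zeta=0$.

These vectors extend to an $\mathcal O$-basis, because a square matrix that is invertible at $\zeta=0$ is invertible over $\mathcal O$. So there are $c'$ linear functionals on $\mathcal O^{M_k}$ whose common kernel lies in $J_\xi^k(\mathcal M)$.

Consider the polynomials $g=\sum_{|\beta|\le k}g_\beta w^\beta$ over $\mathcal O$ for which $(\zeta^{k-|\beta|}g_\beta)_\beta$ lies in this kernel. By Lemma D.2, their reductions $\bar g$ form a subspace of $\mathcal P_k$ of codimension at most $c'$.

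For each such $g$, choose $p\in\mathcal M$ with $J_\xi^kp=(\zeta^{k-|\beta|}g_\beta)_\beta$. Taylor expansion gives

$$p(\xi+\zeta w)\equiv\zeta^kg(w)\pmod{\zeta^{k+1}}.$$

Hence $\bar g\in\overline{\mathcal M^\xi}$, and $\operatorname{def}_k(\mathcal M^\xi)\le c'$. ∎

### D.3 Proof of Lemma 6.4

Put $m_t=q(2^{-t}s)$ for $0\le t<T$, and $m_T=0$. This sequence is nonincreasing and starts at $m_0=q$. By (9),

$$M_{m_t}\ge2^{-t}s/Q=2Q\cdot2^{T-t-1}\qquad(t<T).\tag{10}$$

Counting, for each $k<q$, the integers $t\ge1$ with $N_k<2^{-t}s$ gives

$$V:=m_1+\dots+m_T\le\sum_{k<q}\log_2\frac s{N_k}=\log_2\frac1{W(s)}.\tag{11}$$

**Step 1: a tree over $\mathcal O$.** Given vectors $\xi_u$ indexed by nonempty binary words, put

$$X_\alpha=\sum_{u}\zeta^{|u|-1}\xi_u,$$

where $u$ runs over the nonempty prefixes of the word $\alpha$. Order words of equal length lexicographically. We prove the following claim by downward induction on $t$.

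*Claim. Suppose $\operatorname{def}_{m_t}(\mathcal M)\le tM_{m_t}/(2Q)$. Then there are $\xi_u\in\mathbb C^{d_x}$ and $p_\alpha\in\mathcal M$, for $\alpha\in\{0,1\}^{T-t}$, such that*

$$p_\alpha(X_\beta)=0\quad(\beta<\alpha),\qquad\operatorname{ord}p_\alpha(X_\alpha)=m_{t+1}+\dots+m_T.$$

For $t=T$, the deficiency is at most $T/(2Q)<1$, so it is zero. Some $p\in\mathcal M$ then has $\bar p=1$, which suffices.

Let $t<T$. Apply Lemma D.3 with $m=m_t$ and $k=m_{t+1}$ to obtain $\xi_0$. The induction hypothesis applies to $\mathcal M^{\xi_0}$ and gives points $X_\alpha'$ and polynomials $g_\alpha$. Set $X_{0\alpha}=\xi_0+\zeta X_\alpha'$, and choose $p_{0\alpha}\in\mathcal M$ with

$$p_{0\alpha}(\xi_0+\zeta w)=\zeta^{m_{t+1}}g_\alpha(w).$$

This handles the words that begin with $0$.

Let $\mathcal M'$ consist of the elements of $\mathcal M$ that vanish at these $2^{T-t-1}$ points. By Lemma D.2 and (10),

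$$\operatorname{def}_{m_t}(\mathcal M')\le(t+1)M_{m_t}/(2Q).$$

The same construction therefore applies to $\mathcal M'$. It gives $\xi_1$ and handles the words that begin with $1$. The claim follows.

**Step 2: an integer determinant.** Apply the claim with $t=0$ to the module of all polynomials of degree at most $q$. The $r\times r$ matrix $(p_\alpha(X_\beta))$ is triangular, and its determinant has order $rV$.

This matrix is the product of a coefficient matrix over $\mathcal O$ and the matrix of all monomials of degree at most $q$ evaluated at the $X_\beta$. By the Cauchy–Binet formula, some $r\times r$ minor of the monomial matrix has order at most $rV$.

Write each point as a sum of indeterminate vectors $Y_u$ over its nonempty prefixes. The chosen minor becomes a polynomial $\Psi(Y)$ with integer coefficients and total degree at most $qr$. Give each coordinate of $Y_u$ the weight $|u|-1$. The substitution $Y_u=\zeta^{|u|-1}\xi_u$ produces a series of order at most $rV$. So $\Psi$ contains a monomial of weight at most $rV$. Its coefficient is a nonzero integer and hence has absolute value at least one.

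**Step 3: real points.** Substitute instead

$$Y_u=\frac{2^{1-|u|}}{16Q^2}\,\xi_u,$$

with the $\xi_u$ now real variables. This only rescales each monomial. By (11), the resulting polynomial has a coefficient of absolute value at least $\big((16Q^2)^{-q}W(s)\big)^r$. Lemma A.3 gives a choice of $\xi_u\in[-1,1]^{d_x}$ with

$$|\Psi|\ge\theta^r,\qquad\theta:=(80Q^2)^{-q}W(s).$$

Let $x_\alpha$ be the corresponding real points, and visit them in lexicographic order starting from the origin. The term at depth $t$ changes at most $2^t$ times. Each change has length at most $2\cdot2^{1-t}\sqrt{d_x}/(16Q^2)$. Since $T\le Q$ and $\sqrt{d_x}\le2Q$, the path has length at most

$$\frac{4T\sqrt{d_x}}{16Q^2}\le\frac12.$$

**Step 4: interpolating polynomials.** Let $\mathbf m_\alpha$ be the vector of all monomials of degree at most $q$ at $x_\alpha$. Since $\|x_\alpha\|\le1/2$, we have $\|\mathbf m_\alpha\|\le2$. For a set $I$ of indices, let $\operatorname{vol}(I)$ be the volume spanned by the vectors $\mathbf m_\alpha$ with $\alpha\in I$. The full index set has volume at least $|\Psi|\ge\theta^r$.

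Choose $I$ to maximize $\operatorname{vol}(I)(2/\theta)^{|I|}$. The maximum is at least $2^r$ and at most $(4/\theta)^{|I|}$. Hence

$$|I|\ge\frac r{\log_2(4/\theta)}\ge\frac r{\log_2(4/\omega)}.$$

Comparing $I$ with $I\setminus\{\alpha\}$ shows that $\mathbf m_\alpha$ is at distance at least $\theta/2$ from the span of the other chosen vectors. So there is a real polynomial $p_\alpha$, with coefficient vector of norm at most one, that equals $\theta/2$ at $x_\alpha$ and vanishes at the other chosen points.

Each $p_\alpha(x)y$ is represented by a tensor of Frobenius norm at most one. Thus $\mathbb E\|\phi_\Theta\|_{(q)}\le\sqrt r$. Also $r\le N_q\le(d+1)^q\le(2Q)^{2q}$. Dividing the polynomials by $\sqrt r$ gives a design of amplitude

$$\frac\theta{2\sqrt r}\ge(320Q^3)^{-q}W(s)\ge\omega.\qquad∎$$

## E Proofs of the Main Results

### E.1 Supporting Lemma

**Lemma E.1.** If $\lambda\ge8$, then $R\le1/\tau$ and $q(R)\le2\lambda$. Moreover, $W(s)\ge(R/s)^{q(s)}\tau$ for $1\le s\le R$.

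*Proof.* The factor $k=0$ gives $W(R)\le1/R$, which is the first claim.

Let $q=q(R)$. Since $N_k/N_{k-1}\ge(k+1)/k$, we have

$$\tau=\prod_{k<q}\frac{N_k}R\le\prod_{k<q}\frac{N_k}{N_{q-1}}\le\frac{q!}{q^q}\le e\,2^{-q}.$$

This gives $q\le2\lambda$.

Finally, every factor of $W(s)/W(R)$ is at least one, and the first $q(s)$ factors equal $R/s$. ∎

### E.2 Proof of Theorem 6.5

Take $\tau_0\le\min\{e^{-8},1/K\}$.

**Upper bound.** Apply Theorem 5.3 with $q=q(R)$. Then

$$N_{q-1}<R,\qquad\Big(\tau^{-1}\prod_{k<q}N_k\Big)^{1/q}=R,\qquad L_q^{1/q}=O(q).$$

The cost is $O(nq^2R+n\lambda)=O(nR\lambda^2)$.

Alternatively, run projected descent-ascent with the exact operator $H_i$ at each stage, starting from the previous output. With step size $\mu/L^2$ this is a contraction. By (4), the cost is

$$O\Big(\sum_{i\le n}i\log\big(2+\Gamma/(i\delta)\big)\Big)=O(n^2\lambda).$$

**Lower bound.** The point $x_1=0$ and the polynomial $p_1=1$ form a design of width $d-1$, degree $1$ and amplitude $1$. Proposition 6.2 gives $\mathsf C\ge n/72$.

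Let $Q=\lceil2\lambda\rceil$. If $R<1024KQ^5$, the bound $n/72$ already suffices. Otherwise let $r=2^T\ge2$ be the largest power of two not exceeding $R/(512KQ^5)$, and use the notation (3).

Then $R/s\ge K(8Q)^3$. Lemma E.1 gives

$$q\le Q,\qquad T\le Q,\qquad\omega\ge K^q\tau.$$

In particular $\log_2(4/\omega)\le Q$. One of Lemmas 6.3 and 6.4 applies. It yields a design of size at least $r/Q=\Omega(R/\lambda^6)$ with $b/(d+1)\ge1/(4Q^2)$. Proposition 6.2 completes the proof. ∎

### E.3 Proof of Corollary 6.6

(a) We have $(k+1)^d/d!\le N_k\le(k+1)^d$. Hence $R=\Theta_d(\min_qq^de^{\lambda/q})=\Theta_d(\lambda^d)$.

(b) Since $N_k\le(d+1)^k$, every $q$ gives

$$\log R\le\frac\lambda q+\frac{q-1}2\log(d+1).$$

Take $q=\lceil\sqrt{2\lambda/\log(d+1)}\rceil$. Conversely, let $d\ge2\lambda$ and $q=q(R)\le2\lambda$. Then $N_k\ge(d/(2\lambda))^k$ for $k<q$, so

$$\log R\ge\frac\lambda q+\frac{q-1}2\log\frac d{2\lambda}\ge\sqrt{2\lambda\log\frac d{2\lambda}}-\frac12\log d.\tag{12}$$

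The two bounds agree asymptotically in the stated range.

(c) Here $R=1/\tau\le n$ and $q(R)=1$. Theorem 5.3 with $q=1$ gives $O(n/\tau)$ under Assumption 3.1 alone. For the lower bound, repeat the argument of Section E.2 with $Q=16$. Lemma 6.3 applies because $d\ge1/\tau\ge4Q^2$, and it does not require $T\le Q$. The result is $\Omega(n/\tau)$.

(d) Here $\lambda=\Theta(\log n)$. If $d=n^{o(1)}$, part (b) gives $R=n^{o(1)}$. Conversely, either $q(R)=1$ and $R=1/\tau$, or $R>N_1=d+1$. So $R\ge\min\{1/\tau,d\}$. Apply Theorem 6.5.

(e) Take $\epsilon=n^{-3}$ and $d=\lceil\log^2n\rceil$, so that $\lambda=\log n$ and $R\le n$. For large $n$, (12) gives $R\ge e^{\sqrt{\log n}}$. This exceeds every polynomial in $d$ and $\log(n/\epsilon)$, and Theorem 6.5 applies. ∎
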